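# How Far from the Data Can a Quantum Cluster Center Lie? Sharp Bounds on the Potential Minima

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Quantum clustering places a Gaussian of width σ on each of $N$ data points and takes the minima of a quantum potential as cluster centers. Unlike the modes of a Gaussian density estimate, these minima can lie outside the convex hull of the data. We determine how far they can go. The answer involves a generalized Lambert value $a_N=\frac12\ln N-1+o(1)$. All critical points lie in the bounding box enlarged at each end by $a_N/2$ times its side, and this constant is optimal for every $N\ge2$. In dimension $d$, every minimum lies within $\sigma\sqrt{a_N^2+1+d/2}$ of a data point. For fixed $d$ and $N\to\infty$, the expression under the root is sharp up to $o(1)$. Saddle points obey no such bound when $d\ge2$ and $N\ge3$. As an application, $n$ weighted particles on a line produce at most $n$ minima, and the number of minima never increases with σ. In the plane, $n$ particles with suitable, very unequal weights can produce about $n^2/32$ minima arbitrarily far from the data.

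**KEYWORDS**

Quantum clustering, potential minima, exponential polynomial, generalized Lambert function, heat capacity

## 1. INTRODUCTION

A clustering method that runs without supervision should report centers that lie near the data. For K-means this is automatic, since each center is an average. Likewise, the modes of a sum of identical Gaussians lie in the convex hull of the data. On a line, these modes are no more numerous than the data points, and their number never increases with the width [1] [2]. Counting modes in higher dimension is an active subject [3] [4].

The quantum clustering (QC) method of Horn and Gottlieb [5] uses instead the minima of the Schrödinger potential whose ground state is this sum of Gaussians. It can detect structure that the modes miss [6], but the results above do not apply to it. Maignan and Scott [7] wrote the planar critical points as the intersections of two curves $M=0$ and $L=0$. They found the asymptotes of these curves, solved the case of two particles, gave a condition for a single minimum, and introduced a block method with weighted particles. They remark that the minima usually lie in the bounding rectangle of the data. We are not aware of any published bound on how far outside they can be, although a search for *all* the minima needs one.

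The problem turns out to be related to thermodynamics. The potential is a mean energy in a Gibbs distribution, and Deutsch and Horn [8] decomposed it into an entropy and a log-density. We show that a minimum can be far from the data only if this distribution has a large heat capacity. The largest heat capacity of a system with $N$ levels was found by Reeb and Wolf [9] and by Correa *et al.* [10]. Their optimal spectrum, one ground state below $N-1$ equal excited states, reappears here as one outlier beside a tight cluster.

### 1.1 Statement of the Problem

Let $X_1,\dots,X_N\in\mathbb R^d$ be the particles, with $N\ge2$. The potential is

$$V(X)=\sum_{i=1}^N p_iE_i,\qquad E_i=\frac{|X-X_i|^2}{2\sigma^2},\qquad p_i=\frac{e^{-E_i}}{\psi},\qquad \psi=\sum_{j=1}^Ne^{-E_j}.\tag{1}$$

Repetitions are allowed. A particle of integer weight $w$ means $w$ coincident particles, so $N$ is the total weight. We write $n$ for the number of distinct positions. "Minimum" always means local minimum.

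We ask how far a minimum of $V$ can be from the particles. Let $\sigma\rho(N,d)$ be the supremum, over all data sets and all their minima, of the distance from the minimum to the nearest particle. Let $\sigma\rho_c(N,d)$ be the same supremum for the distance to the convex hull. By scaling, $\rho$ and $\rho_c$ do not depend on σ.

For real $\nu>1$, let $a_\nu$ be the unique positive solution of

$$a\,e^{2a+2}=(\nu-1)(a+2).\tag{2}$$

With $x=2a+2$, this is the offset logarithm equation $e^x\frac{x-2}{x+2}=\nu-1$ [11], which also gives the optimal energy gap in [10]. The function $a_\nu$ is increasing, and

$$a_\nu=\tfrac12\ln\nu-1+O(1/\ln\nu)\qquad(\nu\to\infty).$$

Section 2 encloses all the critical points in a box. Section 3 solves a family of examples exactly, which shows that this box is optimal. The main result is in Section 4: for fixed $d$ and $N\to\infty$,

$$\rho(N,d)^2=a_N^2+1+\frac d2+o(1),\qquad \rho_c(N,d)=a_N+O(1/\ln N).$$

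Section 5 counts the minima of weighted particles, and Section 6 concludes.

## 2. PROBLEM REDUCTION AND A FIRST BOUND

In this section, we express the derivatives of $V$ as averages and deduce an enclosure of its critical points. Unless σ is displayed or varied, we take $\sigma=1$.

### 2.1 Derivatives of the potential

We write $\langle f\rangle=\sum_ip_if_i$, $Z_i=X_i-X$ and $W_i=E_i-V$. Thus $\langle W\rangle=0$, and $C=\langle W^2\rangle$ is the heat capacity.

**Lemma 1.** *At every point,*

$$\nabla V=\langle(W-1)Z\rangle=X-\sum_iq_iX_i,\qquad q_i=p_i(1-W_i),\qquad\sum_iq_i=1.\tag{3}$$

*At a critical point,*

$$\nabla^2V=I+\langle(W-2)ZZ^T\rangle,\qquad \Delta V=d+2C-4V.\tag{4}$$

*Proof.* We have $\nabla E_i=-Z_i$ and $\nabla p_i=p_i(Z_i-\langle Z\rangle)$, which gives (3).

Let $X^*$ be a critical point and put

$$F=(V-V(X^*))\psi=\sum_i(E_i-V(X^*))e^{-E_i}.$$

At $X^*$, the first expression gives $\nabla^2F=\psi\nabla^2V$. The second gives $\nabla^2F=\psi\langle(1-W)I+(W-2)ZZ^T\rangle$. This proves the first formula of (4). The second is its trace, because $|Z_i|^2=2E_i$ and $\langle WE\rangle=C$. □

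A critical point is therefore an affine combination of the particles. It can leave their convex hull because some $q_i$ may be negative.

### 2.2 A box containing all the critical points

We begin with a bound on the negative coefficients. The proof uses the entropy decomposition of [8] on two groups of particles.

**Lemma 2.** *For every set $S$ of indices, $\sum_{i\in S}q_i\ge-a_N/2$.*

*Proof.* We may assume that $S$ and its complement $S'$ are nonempty. Put $P=\sum_{i\in S}p_i$. Let $\bar E_S$ and $H_S$ be the mean energy and the entropy of the distribution $(p_i/P)_{i\in S}$, and define $\bar E_{S'}$ and $H_{S'}$ in the same way.

Since $E_i=-\ln p_i-\ln\psi$, we have

$$\bar E_S-\bar E_{S'}=H_S-H_{S'}+\ln\frac{1-P}P\le g,\qquad\text{where } g=\ln\frac{(N-1)(1-P)}P.$$

Hence

$$-\sum_{i\in S}q_i=P(1-P)(\bar E_S-\bar E_{S'})-P\le\lambda(g):=gP(1-P)-P.$$

Here we regard $P=(N-1)/(N-1+e^g)$ as a function of $g$.

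For $g\le0$, $\lambda$ is negative. From $dP/dg=-P(1-P)$ we obtain

$$\lambda'(g)=P(1-P)\,[\,2-g(1-2P)\,].$$

For $g>0$, the quantity $g(1-2P)$ is nonpositive while $P\ge1/2$, and afterwards it increases to infinity. So $\lambda$ is largest at the unique positive solution of $g(1-2P)=2$. By (2), this solution is $g=2a_N+2$, with $P=a_N/g$. At this point $\lambda=a_N/2$. □

**Theorem 1.** *Let $e$ be a unit vector, and assume that $\alpha\le e\cdot X_i\le\alpha+\ell$ for all $i$. Then, for every $\sigma>0$,*

$$\partial_eV(X)<0\ \text{ if }\ e\cdot X<\alpha-\frac{a_N}2\ell,\qquad \partial_eV(X)>0\ \text{ if }\ e\cdot X>\alpha+\ell+\frac{a_N}2\ell.$$

*In particular, all the critical points lie in the bounding box enlarged at both ends of each side by $a_N/2$ times the length of that side.*

*Proof.* The statement is invariant under scaling, so we take $\sigma=1$. By Lemma 2,

$$\sum_iq_i(e\cdot X_i-\alpha)\ge\ell\sum_{q_i<0}q_i\ge-\frac{a_N}2\ell.$$

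Then (3) gives $\partial_eV\le e\cdot X-\alpha+a_N\ell/2$. This is the first assertion, and the second follows on replacing $e$ by $-e$. □

**Remark.** In the plane, the curves $M=0$ and $L=0$ of [7] are the zero sets of $\partial_xV$ and $\partial_yV$. Theorem 1 confines the whole of the first curve to a vertical strip and the whole of the second to a horizontal strip. Neither strip depends on σ.

## 3. THE CASE OF TWO ENERGY LEVELS

In this section, we consider data for which the energies $E_i$ take only two values at the origin. We obtain the following.

- The constant of Theorem 1 is attained by a minimum, for every $N\ge2$ and $d\ge1$.
- If $d\ge2$ and $N\ge3$, a saddle point can be arbitrarily far from the convex hull, with $N$ and σ fixed.

**Theorem 2.** *Let $1\le k\le\min(d,N-1)$, $\kappa>0$ and $a=a_{N/k}$. There are $N$ particles in $\mathbb R^d$ for which the origin is a critical point of $V$ with the following properties. Its Hessian has the eigenvalue $1-\kappa$ with multiplicity $k-1$, and all its other eigenvalues equal $1$. Its distances $r$ to the nearest particle and $r_c$ to the convex hull satisfy*

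$$r^2=a^2+\kappa\,\frac{k-1}2,\qquad r_c^2=a^2+\kappa\,\frac{k-1}2\Big(\frac a{a+2}\Big)^2.\tag{5}$$

*Proof.* Fix a unit vector $e$. For $k\ge2$, let $v_1,\dots,v_k$ be the vertices of a regular simplex inscribed in the unit sphere of a $(k-1)$-dimensional subspace orthogonal to $e$. Then $\sum_j v_j=0$, and the mean of the matrices $v_jv_j^T$ is $1/(k-1)$ times the orthogonal projection onto that subspace. For $k=1$, take $v_1=0$.

Define $g$, $s\ge0$ and $\tau>0$ by

$$g=2a+2,\qquad s^2=\frac{\kappa g(k-1)}{(a+2)^2},\qquad\tau^2=1+\frac{s^2}{2g}.$$

Place $k$ particles at the points $\tau a\,e+sv_j$, and the other $N-k$ at $\tau(a+2)e$.

At the origin, the energy of the second group exceeds that of the first by $\tau^2g-s^2/2=g$. By (2), the total probabilities of the two groups are $(a+2)/g$ and $a/g$. So $W=-a$ on the first group and $W=a+2$ on the second. Formula (3) gives

$$\nabla V(0)=\frac{a+2}g(-a-1)\,\tau a\,e+\frac ag(a+1)\,\tau(a+2)\,e=0.$$

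In (4), the mixed terms between $e$ and the $v_j$ vanish. The eigenvalue along $e$ is

$$1-\frac{(a+2)^2}g\tau^2a^2+\frac{a^2}g\tau^2(a+2)^2=1.$$

For $k\ge2$, the eigenvalue on the span of the $v_j$ is $1-\frac{(a+2)^2s^2}{g(k-1)}=1-\kappa$. In the remaining directions it is $1$.

Finally, $r^2=\tau^2a^2+s^2$ and $r_c=\tau a$. Since $a^2+2g=(a+2)^2$, these give (5). □

Taking $k=2$ and $\kappa\to\infty$ gives the distant saddle points. Taking $k=1$ gives the following corollary, which shows that Theorem 1 is optimal.

**Corollary 1.** *Place $N-1$ particles at one point and a single outlier at distance $2\sigma$ from them. Then $V$ has a nondegenerate minimum at distance exactly $a_N\sigma$ beyond the outlier. This distance is $a_N/2$ times the length of the data segment.*

**Remarks.**

1. For large $N$, this minimum is the center of an empty cluster. Near the $N-1$ particles, $V$ tends to half the squared distance to them, so there is a second minimum at distance $o(1)$ from them. Since $a_N\to\infty$, the rule of the nearest center sends every particle to this second minimum.

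2. Distant minima need not be shallow. On the line, put one particle at $0$ and $N-1$ particles at a fixed $\ell>2$. Let $\Lambda=\ln(N-1)$, and write $X=-t$ and $u=\ell t+\ell^2/2-\Lambda$. Uniformly for bounded $u$,
$$V=\frac{t^2}2+\frac{\Lambda+u}{1+e^u}=c_N+\Lambda\Big(\frac u{\ell^2}+\frac1{1+e^u}\Big)+O(1),$$
where $c_N$ does not depend on $u$. The function in parentheses has a strict local minimum because $\ell^{-2}<1/4$. So $V$ has a well at distance $(\ln N)/\ell+O(1)$ from the data, with barriers of order $\ln N$. No fixed threshold on the depth removes it.

## 4. THE DISTANCE FROM A MINIMUM TO THE DATA

By Section 3, the equation $\nabla V=0$ alone does not bound the distance to the data in units of σ when $d\ge2$ and $N\ge3$. In this section, we bound it using the second-order condition, and we prove that the bound is sharp.

### 4.1 Upper estimate

Let $r$ be the distance from $X$ to the nearest particle. Put $\epsilon_i=E_i-r^2/2\ge0$ and $\mu=\langle\epsilon\rangle$, so that $V=r^2/2+\mu$. At a critical point, (4) becomes

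$$\Delta V=d+2(C-2\mu)-2r^2.\tag{6}$$

The next lemma implies the bound $C\le a_N^2+2a_N$ of [9] [10], and also keeps track of $\mu$.

**Lemma 3.** *With $a=a_N$, we have $\langle\epsilon^2\rangle\le2a(\mu+1)$. Consequently,*

$$C-2\mu\le a^2+1-(\mu-a+1)^2.$$

*Proof.* The function $\varphi(\epsilon)=(\epsilon^2-2a\epsilon-2a)e^{-\epsilon}$ has derivative $\epsilon(2a+2-\epsilon)e^{-\epsilon}$. By (2), its maximum on $[0,\infty)$ is

$$\varphi(2a+2)=(2a+4)e^{-2a-2}=\frac{2a}{N-1}.$$

At least one $\epsilon_i$ is zero, and $\varphi(0)=-2a$. Hence $\sum_i\varphi(\epsilon_i)\le0$, which is the first inequality. The second follows from $C=\langle\epsilon^2\rangle-\mu^2$. □

**Theorem 3.** *For all $N\ge2$ and $d\ge1$,*

$$a_N\le\rho_c(N,d)\le\rho(N,d)\le\sqrt{a_N^2+1+\tfrac12\min(d,N-1)}.$$

*Proof.* The first inequality is Corollary 1, and the second is immediate.

By (3), a minimum lies in the affine hull of the particles. The restriction of $V$ to this hull is the potential of the same particles in dimension at most $N-1$. It is therefore enough to prove that $r^2\le a_N^2+1+d/2$. This follows from (6) and Lemma 3, since $\Delta V\ge0$ at a minimum. □

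In fixed dimension, Theorem 3 determines both $\rho$ and $\rho_c$ up to $O(1/\ln N)$. Table 1 gives rounded values in the plane. The first three values of $N$ are the sizes of data sets studied in [7].

| $N$ | 16 | 200 | 788 | $10^6$ |
|---|---|---|---|---|
| attained distance $a_N$ | 0.93 | 1.99 | 2.62 | 6.05 |
| upper bound $\sqrt{a_N^2+2}$ | 1.69 | 2.44 | 2.98 | 6.21 |

*Table 1: Bounds on the largest distance from a minimum to planar data, in units of σ.*

### 4.2 Sharpness

We now show that each of the three terms $a_N^2$, $1$ and $d/2$ is needed.

**Theorem 4.** *Let $N\to\infty$.*

*(i) Uniformly in $1\le d\le N-1$, we have $\rho(N,d)^2=(1+o(1))\left(\frac14\ln^2N+\frac d2\right)$. The same formula holds for $\rho_c(N,d)^2$ when $d=o(N)$.*

*(ii) For fixed $d$, we have $\rho(N,d)^2=a_N^2+1+\frac d2+o(1)$.*

*Proof.* The upper bounds come from Theorem 3.

(i) Take $k=d$ in Theorem 2 and let $\kappa$ increase to $1$. The origin is a minimum, so

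$$\rho^2\ge a_{N/d}^2+\frac{d-1}2.$$

If $d\le\ln^3N$, then $a_{N/d}\sim\frac12\ln N$. Otherwise $\ln^2N=o(d)$. Both cases give the lower bound for $\rho$. When $d=o(N)$, we have $a_{N/d}\to\infty$, so the second formula of (5) gives the same bound for $\rho_c$.

(ii) We first choose two energy levels that nearly give equality in Lemma 3. We then add a few particles to cancel the gradient and to make the Hessian close to a small multiple of the identity.

Fix $\beta\in(0,1)$ and put

$$N'=N-2d+1,\qquad a=a_{N'},\qquad r^2=a^2+1+\frac{\beta d}2,\qquad g=2a+2+\frac2a.$$

Let $e_1,\dots,e_d$ be the standard basis. All quantities below are evaluated at the origin, and the error terms may depend on $d$ and $\beta$.

*Initial configuration.* Place one particle at $re_1$ and $N'-1$ particles at $r'e_1$, where $r'=\sqrt{r^2+2g}$. By (2), the total probability $P$ of the second group satisfies

$$\frac P{1-P}=\frac a{a+2}e^{-2/a},\qquad\text{so}\qquad P=\frac12-\frac1a+O(a^{-2}).$$

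We mark the quantities of this configuration with the subscript $0$. We have $\mu_0=gP=a-1+O(1/a)$ and

$$C_0-2\mu_0=\Big(\frac g2-1\Big)^2-\Big(\frac g2-1-\mu_0\Big)^2=a^2+1+O(1/a).\tag{7}$$

Moreover,

$$r=a+O(1/a),\qquad r'-r=\frac{2g}{r+r'}=2+O(a^{-2}),\qquad gP(1-P)-P=\frac a2+O(1/a).$$

By (3), the first component of the gradient is

$$G_0=[\,gP(1-P)-P\,](r'-r)-r=O(1/a).$$

Fix a constant $K$ such that $|aG_0|\le K$ for all large $N$, and put $J=K+d+1$.

*Modification.* For $b>0$, put $R_b=\sqrt{r^2+2\ln(a^3/b)}$. A particle at distance $R_b$ from the origin has $e^{-\epsilon}=b/a^3$. For a parameter $\gamma\in[1,J+K+1]$, we make three changes.

- Add particles at $\pm R_\beta e_j$ for $j=2,\dots,d$.
- Add one particle at $-R_\gamma e_1$.
- Move $\lfloor J(N'-1)/a^3\rfloor$ particles from $r'e_1$ to $-r'e_1$. This does not change their energy.

There are now $N$ particles, and for large $N$ the nearest is at distance $r$. The following estimates are uniform in $\gamma$.

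Since $\sum_i e^{-\epsilon_i}=2+o(1)$, an added particle at distance $R_b$ has probability $(b/2+o(1))a^{-3}$. It also has $\epsilon=O(\ln a)$. The total probability of the added particles is

$$\omega=\big((d-1)\beta+\gamma/2+o(1)\big)a^{-3}.$$

It follows that $\mu_0-\mu=(1+o(1))\,\omega a$, and that $\langle\epsilon^2\rangle$ and $\mu^2$ change by $O(1/a)$. Thus (7) remains true for $C-2\mu$. In addition, $W\sim-a$ at the added particles, and $W\sim a$ at the particles $\pm r'e_1$.

*Gradient.* The components $\partial_jV$ with $j\ge2$ vanish by symmetry. By (3), $\partial_1V$ is the sum of three terms.

- The initial particles, before the move, contribute $(1-\omega)\big[G_0+(\mu_0-\mu)\langle Z\cdot e_1\rangle_0\big]=G_0+\omega a^2+o(1/a)$.
- The particle at $-R_\gamma e_1$ contributes $(\gamma/2+o(1))/a$.
- The move reverses the sign of terms with total probability $(J/2+o(1))a^{-3}$ and with $(W-1)Z\cdot e_1\sim a^2$. It contributes $-(J+o(1))/a$.

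Therefore

$$a\,\partial_1V=aG_0+(d-1)\beta+\gamma-J+o(1).$$

For large $N$, this is negative at $\gamma=1$ and positive at $\gamma=J+K+1$. By continuity, we can choose $\gamma$ so that the origin is a critical point.

*Hessian.* Every particle lies on a coordinate axis, so the matrix (4) is diagonal. Its entries with $j\ge2$ are

$$1-2\cdot\frac\beta{2a^3}\cdot a\cdot a^2\,(1+o(1))=1-\beta+o(1).$$

By (6) and (7), its trace is $d(1-\beta)+o(1)$. The first entry is therefore also $1-\beta+o(1)$. Hence the origin is a nondegenerate minimum for large $N$.

Finally, (2) gives $a_N-a_{N'}=O(1/N)$, so $r^2=a_N^2+1+\beta d/2+o(1)$. Letting $\beta$ tend to $1$ completes the proof. □

**Remark.** All our lower bounds come from nondegenerate minima, which persist under small displacements of the particles. The values of $\rho$ and $\rho_c$ given by Theorems 3 and 4 therefore also hold when the particles are required to be distinct.

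## 5. WEIGHTED PARTICLES

The block method of [7] replaces the data by a small number $n$ of weighted particles. Treating the weights as multiplicities, our bounds apply to them with $N$ equal to the total weight. In this section, we ask how many minima these $n$ particles can create. The answer on the line differs sharply from the answer in the plane.

### 5.1 Particles on a line

**Lemma 4.** *For fixed data in any dimension, $V$ has exactly $n$ minima when σ is small enough.*

*Proof.* By Theorem 3, every minimum has the form $X_j+\sigma Y$ with $|Y|\le B$, where $B\geq1$ does not depend on σ. As $\sigma\to0$, the $n$ balls so defined become disjoint. On each of them, $V(X_j+\sigma Y)$ tends to $|Y|^2/2$ in the $C^2$ norm. Each ball thus contains exactly one minimum. □

We use Sturm's theorem for parabolic equations [12] [13, Chapter 1] in the following form. Let $z$ be a smooth solution of $z_t=\frac12z_{xx}+bz_x+cz$ on $[-A,A]\times[t_1,t_2]$, with smooth coefficients. If $z$ never vanishes at $x=\pm A$, then the number of sign changes of $z(\cdot,t)$ is nonincreasing in $t$.

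The next theorem is the analogue for QC of Silverman's theorem on modes [1].

**Theorem 5.** *If $d=1$, the number of minima of $V$ is a nonincreasing function of σ, and it is at most $n$.*

*Proof.* Put $t=\sigma^2$ and $u=t^{-1/2}\psi$. Both $u$ and $u_{xx}$ solve $u_t=\frac12u_{xx}$. Their ratio $U=u_{xx}/u=(2V-1)/t$ therefore solves

$$U_t=\tfrac12U_{xx}+bU_x,\qquad b=u_x/u.$$

Hence $z=U_x=2V_x/t$ solves $z_t=\frac12z_{xx}+bz_x+b_xz$.

By Theorem 1, there is an $A$ independent of $t$ such that $z<0$ for $x\le-A$ and $z>0$ for $x\ge A$. Since $z$ is analytic in $x$, it has finitely many zeros. If $V$ has $m$ minima, then $z$ has exactly $2m-1$ sign changes. Sturm's theorem gives the monotonicity, and Lemma 4 then gives $m\le n$. □

### 5.2 Particles in the plane and beyond

We first show that a class of exponential sums can be reproduced by the potential, far away from the particles.

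**Lemma 5.** *Let $f(y)=\sum_{i=1}^kc_ie^{v_i\cdot y}$ on $\mathbb R^d$. Assume that, for some $z\in\mathbb R^d$, all the numbers*

$$b_i=\frac{2c_i}{|z+v_i|^2-|z|^2}$$

*are defined and positive. For $R>0$, take the particles $X_0=Rz$ and $X_i=R(z+v_i)$, with real weights $w_0=e^{|X_0|^2/2}$ and $w_i=b_iR^{-1}e^{|X_i|^2/2}$. Then, as $R\to\infty$,*

$$R^{-1}\big(V(y/R)-R^2|z|^2/2\big)\longrightarrow f(y)$$

*in the $C^2$ norm on compact sets.*

*Proof.* With real weights, $p_i$ is proportional to $w_ie^{-E_i}$. At $X=y/R$, we have $p_i/p_0=b_iR^{-1}e^{v_i\cdot y}$ and $E_i-E_0=R^2c_i/b_i-v_i\cdot y$. Therefore

$$V(y/R)=\frac{R^2|z|^2}2-z\cdot y+\frac{|y|^2}{2R^2}+\frac{Rf(y)-R^{-1}\sum_ib_i(v_i\cdot y)e^{v_i\cdot y}}{1+R^{-1}\sum_ib_ie^{v_i\cdot y}},$$

and the limit follows. □

**Theorem 6.** *Let $d\ge2$, $m\ge1$ and $D>0$. There are at most $2(d+2)m+1$ particles in $\mathbb R^d$, with positive integer weights, whose potential has at least $2m^d$ nondegenerate minima at distance greater than $D\sigma$ from their bounding box.*

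*Proof.* We construct an exponential sum with $2m^d$ minima and then adjust it to satisfy the sign condition of Lemma 5.

*The exponential sum.* Let $S(v)=A\prod_{j=1}^m(v-j)$. For large $A$, the polynomial $S$ takes each value in $[0,2]$ at $m$ distinct positive points, and its derivative does not vanish there.

Choose $0<t_1<\dots<t_{2m}<t_0<1/2$ and set

$$T(t)=(t-t_0)\prod_{l=1}^{2m}(t-t_l)^2,\qquad\Phi(t)=\frac{1-T(t)/T(1)}{1-t}.$$

Then $\Phi$ is a polynomial of degree $4m$. It tends to $1+t+\dots+t^{4m}$ as $t_0\to0$, so we may assume that all its coefficients are positive.

With $t=e^{y_1}$ and $s_j=S(e^{y_j})$, define

$$f(y)=\Phi(t)+(1-t)s_2^2-2s_2+\sum_{j=3}^ds_j^2.\tag{8}$$

For $t<t_0$, completing the square gives

$$f=(1-t)\Big(s_2-\frac1{1-t}\Big)^2+\frac{t_0-t}{T(1)(1-t)}\prod_{l=1}^{2m}(t-t_l)^2+\sum_{j=3}^ds_j^2.$$

This is nonnegative. It vanishes when $t=t_l$ for some $l\ge1$, $s_2=1/(1-t_l)$, and $s_j=0$ for $j\ge3$. There are $2m^d$ such points. Near each of them, the functions $t-t_l$, $s_2-1/(1-t)$, $s_3,\dots,s_d$ are local coordinates. In these coordinates $f$ is a sum of squares with positive smooth coefficients, so each of these points is a nondegenerate minimum.

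*The sign condition.* Expand (8) and discard the constant term. At most $4m+4m+2m(d-2)=2(d+2)m$ exponentials remain. Their exponent vectors have the form $(l,\xi)$, where $l$ is a nonnegative integer and $\xi\in\mathbb R^{d-1}$ has nonnegative entries. Every term with $l\ge2$ comes from $\Phi$ and has a positive coefficient.

In each term with $l\in\{0,1\}$, move $l$ slightly so that $l(l-1)$ has the sign of the coefficient. For small enough moves, the $2m^d$ nondegenerate minima persist.

Next, replace $y_j$ by $\eta y_j$ for $j\ge2$, with $\eta>0$. This preserves the minima and turns the exponents into $v=(l,\eta\xi)$. For $z=(-\frac12,1,0,\dots,0)$, we have

$$|z+v|^2-|z|^2=l(l-1)+O(\eta).$$

So the hypothesis of Lemma 5 holds when $\eta$ is small.

*The particles.* For large $R$, Lemma 5 gives a potential with $2m^d$ nondegenerate minima at distance $O(1/R)$ from the origin. Every particle has second coordinate at least $R$, so these minima are farther than $D$ from the bounding box. They persist when the weights are replaced by nearby rational numbers. Clearing denominators does not change $V$. □

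**Remark.** In the plane, $n\le8m+1$ particles give $2m^2$ distant minima. For instance, at most 41 particles can give 50 minima. By Lemma 4, these particles give at most 41 minima when σ is small. The rule stated in [7], that a larger σ gives fewer minima, is thus a theorem on the line and is false in the plane. The weights in this construction are very large. By Theorem 3, their sum must grow at least exponentially with $D$ when $d$ is fixed.

### 5.3 Perspectives

Several finer questions remain open. We have not found the exact value of $\rho(N,d)$ for each $N$. For the convex hull, we have determined neither the bounded term $\rho_c^2-a_N^2$ in fixed dimension nor the asymptotics of $\rho_c$ when $d$ is proportional to $N$. We also have no upper bound matching Theorem 6, and we do not know whether $N$ planar particles of equal weight can produce more than $O(N)$ minima.

## 6. CONCLUSIONS

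The minima of the quantum potential can leave the data, and we have determined by how much. In the plane, the largest possible distance is $\sigma(\frac12\ln N-1+o(1))$, and one outlier beside a tight cluster attains it up to $o(\sigma)$. As the dimension grows, the worst-case distance to the nearest particle is asymptotic to $\sigma\sqrt{\frac14\ln^2N+d/2}$ for $d<N$.

A search restricted to the bounding rectangle can therefore miss minima. A search restricted to the box of Theorem 1, or to the balls of Theorem 3 around the particles, excludes none. Some of the minima found may be centers of empty clusters, so their number should be checked against the assignment of the particles before it is taken as the number of clusters.
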